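# How Many Subjects Does a Kernel Score Test Need? A Phase Transition in Semi-nonparametric Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The score test for a genetic effect in a semi-nonparametric varying coefficient model involves the within-subject covariance, which cannot be estimated consistently from a fixed number of subjects. We ask how many subjects are needed to detect, at every imaging resolution, what could be detected if this covariance were known. Suppose that the covariance is approximately block diagonal in a known basis, with arbitrary unknown blocks of size $d$. The answer is then exactly $d+4$, in addition to one subject per clinical covariate. With one, two, three or four fewer, the information required at resolution $m$ is multiplied by $\log m$, $m^{1/8}$, $m^{1/4}$ or $m^{3/8}$, and each order is sharp. The same threshold decides whether a single test realizes the Feldman–Hájek dichotomy for fully observed curves. We also find the minimax Pitman efficiency, exactly for $d=1$ and within a factor $0.64$ for every $d$.

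*Key words and phrases:* Imaging genetics; Linear mixed effects model; Neyman–Scott problem; Phase transition; Rotation test.

## 1. Introduction

An imaging genetics study can record a great many locations on each brain, while every additional subject is costly. Li et al. (preprint) relate such images to genetic markers $\mathbf x_i$ and clinical covariates $\mathbf z_i$ through the semi-nonparametric varying coefficient (SVC) model

$$y_i(s_l)=h(\mathbf x_i,s_l)+\mathbf z_i^T\boldsymbol\gamma(s_l)+\epsilon_i(s_l),\qquad i\le n,\quad l\le m.\tag{1.1}$$

For inference, they take $h$ to be a centered Gaussian process with covariance $\tau K_x(\mathbf x,\mathbf x')K_s(s,s')$, and the error vectors to be independent $N(0,\Sigma)$. They test $\tau=0$ with a score statistic. Their Theorem 5 allows $\Sigma^{-1}$ to be replaced by an estimate that is consistent in spectral norm.

Locations and subjects play different roles in this test. Evidence about $\tau$ accumulates over locations, so with $\Sigma$ known, a fixed group of subjects can yield a consistent test as $m\to\infty$. Knowledge of a nonparametric $\Sigma$ accumulates only over subjects. *How many subjects are needed to keep up with a statistician who knows $\Sigma$, however large $m$ becomes?* We show that a finite number suffices under a block structure, and we identify it.

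Kernel score tests of this kind go back to Liu et al. (2007), with multivariate versions in Maity et al. (2012) and Dutta et al. (2019). These treat the estimated covariance as if it were true. For hypotheses on regression coefficients, Zhou and Zhang (2026) recover known-covariance power from any uniformly consistent covariance learner. For high-dimensional means, Wang (2026) recovers it by rotation tests. In both papers the sample size tends to infinity.

The closest earlier setting is that of Bartlett (1936) and Neyman and Scott (1948), where a common mean is estimated from many small strata with separate variances. Lindsay (1982) studies conditional scores in such problems. Our statistic follows their idea of weighting by inconsistent variance estimates, and our calibration is the rotation test of Langsrud (2005). Our lower bounds extend a device of Chierichetti et al. (2014) and Liang and Yuan (2020), who hide a few precise observations among many noisy ones. These works do not give detection boundaries for a variance component.

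Our contributions are as follows. (i) We construct a test that has finite-sample level for every $\Sigma$ and needs no estimate of nuisance variance components. With $d+4$ residual degrees of freedom, it attains the detection boundary at each covariance in the block class. (ii) We determine the exact order of the loss for every smaller sample size. (iii) For fully observed curves, we characterize when one test separates all singular alternatives from all null hypotheses without error. (iv) We bound the minimax local efficiency from both sides, and show that inserting the sample covariance into the score can push the power below the level.

## 2. Testing Procedure

Let $\mathbf K_x$ and $\mathbf K_s$ be the Gram matrices, with $\mathbf K_s$ nonsingular. Let $\mathbf Z$ be the clinical design matrix and put $N=n-\operatorname{rank}(\mathbf Z)$. Choose an $n\times N$ matrix $U$ with $U^TU=I$ and $U^T\mathbf Z=0$, and a matrix $\Psi$ with $\Psi^T\mathbf K_s\Psi=I_m$. The rescaled eigenvectors of $\mathbf K_s$ are one choice of $\Psi$.

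We consider possibly randomized tests that are invariant to $\boldsymbol\gamma$. They depend on the data through $Y=U^T[y_i(s_l)]\Psi$. With its rows stacked, $Y$ has the law

$$P_{\tau,\Omega}=N(0,\;I_N\otimes\Omega+\tau A\otimes I_m),\qquad A=U^T\mathbf K_xU,\quad \Omega=\Psi^T\Sigma\Psi.\tag{2.1}$$

A test is *valid* if it has level $\alpha$ under $P_{0,\Omega}$ for every positive definite $\Omega$.

Matrices carry the Frobenius inner product and norm. For a symmetric $N\times N$ matrix $T$, let $T^\circ=T-N^{-1}\operatorname{tr}(T)I$. Put $B=A^\circ$ and $\bar a=\operatorname{tr}(A)/N$. Write $m=dJ$, split $Y$ into $N\times d$ blocks $Y_1,\dots,Y_J$, and set

$$\nu=N-d+1.$$

For an $N\times d$ matrix $X$ of rank $d$, let $S=X^TX$ and let $\ell(X)$ be the smallest eigenvalue of $S$. If $N>d$, define

$$W_\eta(X)=XS^{-2}X^T-\frac{\eta\operatorname{tr}(S^{-1})}{N-d}\,(I-XS^{-1}X^T).\tag{2.2}$$

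We use $W=W_2$ if $N>d$, and $W(X)=-XS^{-2}X^T$ if $N=d$. Let $\Xi=(\Xi_1,\dots,\Xi_J)$ be an independent standard Gaussian matrix of the same size as $Y$. For $\rho,t\ge0$, set

$$G_{\rho,t}=\sum_{j=1}^JW(Y_j+\sqrt\rho\,\Xi_j)^\circ\;\mathbb 1\{\ell(Y_j+\sqrt\rho\,\Xi_j)\ge t\}.\tag{2.3}$$

The added noise keeps the signal in each block weak enough for a linear expansion. Under the alternative, $G_{\rho,t}$ then tends to point in the direction of $B$. We measure this by

$$\operatorname{pv}(G)=P_O\{\langle B,OGO^T\rangle\ge\langle B,G\rangle\},$$

where $O$ is a Haar-distributed orthogonal matrix. For $\nu\ge5$, let $\hat k=\lfloor\log_2\min_j\ell(Y_j)\rfloor$. The proposed test rejects when

$$\operatorname{pv}(G_{0,0})\le\frac\alpha2\quad\text{or}\quad\operatorname{pv}(G_{2^k,0})\le\frac{\alpha}{5(1+|k-\hat k|)^2}\ \text{ for some }k\in\mathbb Z.\tag{2.4}$$

**Theorem 1.** *If $G$ is a fixed linear combination of the matrices (2.3), then $P_{0,\Omega}\{\operatorname{pv}(G)\le u\mid\hat k\}\le u$ for all $u\in[0,1]$ and all $\Omega$. In particular, test (2.4) is valid.*

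This is the usual rotation argument, and it needs no block structure.

## 3. Linear Operators

The analysis rests on averaging the operators $T\mapsto OTO^T$. They act absolutely irreducibly on the traceless symmetric matrices, a space of dimension $\Delta/2$ with $\Delta=(N-1)(N+2)$. Schur's orthogonality relations therefore give

$$E(OTO^T)^\circ=0,\qquad E\{\langle B,OTO^T\rangle(OT'O^T)^\circ\}=\frac{2\langle T^\circ,T'^\circ\rangle}{\Delta}\,B.\tag{3.1}$$

Consider one block $X$ with a $d\times d$ covariance $\Omega$, and put $M=X\Omega^{-2}X^T$. The score for $\tau$ at zero is $\langle B,M\rangle/2$ plus a function of $S$. Replacing $\Omega$ by its null estimate $S/N$ turns $M$ into $N^2W_0$, so $\eta=0$ corresponds to the plug-in score. Direct multiplication gives

$$\langle W_\eta^\circ,M\rangle=\operatorname{tr}(\Omega^{-2})+\frac{\eta-1}N\operatorname{tr}(S^{-1})\operatorname{tr}(M).\tag{3.2}$$

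The second term has the wrong sign for the plug-in score. Taking $\eta=2$ reverses it.

## 4. Theoretical Properties

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The constants $c,C$, and those implicit in $\asymp$, depend only on $A,d,\alpha,\beta$ and the number $\kappa$ below.

**Assumption 1.** *The matrix $A$ is positive definite and is not a multiple of the identity.*

**Assumption 2.** *Let $\Omega_D=\operatorname{diag}(\Omega_1,\dots,\Omega_J)$ consist of the $d\times d$ diagonal blocks of $\Omega$. For a fixed $\kappa\ge1$, we have $\kappa^{-1}\Omega_D\preceq\Omega\preceq\kappa\Omega_D$.*

Assumption 1 is in force throughout. If $A$ were a multiple of the identity, $\tau$ would not be identifiable. Assumption 2 is used only for power. It places no bound, ordering or smoothness on the blocks. With the eigenvector choice of $\Psi$, it holds for $d=1$ whenever $\Sigma$ is comparable in the Loewner order to a matrix that is diagonal in that eigenbasis.

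With $\lambda_l$ denoting the eigenvalues of $\Sigma^{-1}\mathbf K_s$, define the information

$$\mathcal I=\mathcal I(\tau,\Omega)=\tau^2\operatorname{tr}\{(\Omega+\tau I)^{-2}\}=\sum_{l=1}^m\Big(\frac{\tau\lambda_l}{1+\tau\lambda_l}\Big)^2 .$$

Let $\bar\Omega=\Omega+\tau\bar aI$ be the average covariance of a row of $Y$.

**Proposition 1.** *The Hellinger affinity of $P_{0,\bar\Omega}$ and $P_{\tau,\Omega}$ lies between $e^{-C\mathcal I}$ and $e^{-c\mathcal I}$.*

A statistician who is told these two laws can thus make both errors vanish if and only if $\mathcal I\to\infty$. This benchmark constrains every valid test, since $P_{0,\bar\Omega}$ belongs to the null hypothesis.

Let $\mathcal I_m^*$ be the infimum of all $t$ such that some valid test has power at least $1-\beta$ at every $\Omega$ satisfying Assumption 2 and $\mathcal I(\tau,\Omega)\ge t$. The test may depend on $\tau>0$. By scaling, $\mathcal I_m^*$ does not.

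**Theorem 2.** *As $m=dJ\to\infty$,*

$$\mathcal I_m^*\asymp\begin{cases}1,&N\ge d+4,\\ \log m,&N=d+3,\\ m^{1/8},&N=d+2,\\ m^{1/4},&N=d+1,\\ m^{3/8},&N=d,\\ m,&N<d.\end{cases}$$

*The lower bounds hold even if the level is required only at block diagonal covariances.*

The exponents have a simple interpretation. Take $\tau=1$ and about $J$ blocks of noise level $\sqrt J$, which together carry bounded information. By chance, about $J^{1-\nu/4}$ of them look as quiet as a block of unit noise. The square root of this number, $J^{(4-\nu)/8}$, is the number of truly quiet blocks that can hide among them.

Above the threshold, the test need not know $\tau$ or $\kappa$.

**Theorem 3.** *If $N\ge d+4$ and Assumption 2 holds, then test (2.4) has power at least $1-C\mathcal I^{-1/4}$ for every $m$ and every $\tau>0$.*

**Example 1.** Let $\Sigma$ be diagonal in the eigenbasis of $\mathbf K_s$, with $\lambda_l\asymp l^{-q}$ in an arbitrary order and $0\le q<1/2$. Then $\mathcal I\asymp\tau^2m^{1-2q}$ for $\tau\le1$, so $N=5$ suffices to detect every $\tau\gg m^{q-1/2}$. For comparison, with $q=0$, fixed $n$ and no clinical covariates, the condition in Theorem 5(ii) of Li et al. asks for $\tau\to\infty$, with $\Sigma$ known.

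**Example 2.** Let $K_s$ and the errors be stationary on a circle and observed at $2J+1$ equispaced points. Discard the constant term and stack the sine and cosine coefficients of each frequency. This gives (2.1) with $d=1$, $2N$ rows and the matrix $A\oplus A$. Among tests with level $\alpha$ for all stationary errors, $N=3$ attains the benchmark for every error spectrum, while $N=2$ costs a factor $\log m$.

**Example 3.** Analyze the left and right hippocampi jointly, allowing an arbitrary $2\times2$ error covariance for each pair of basis coefficients. The threshold is $N=6$. The loss is $\log m$ at $N=5$ and $m^{1/8}$ at $N=4$.

We next let the whole curves be observed. Suppose that $K_s$ has positive eigenvalues $\varrho_l$ and a complete system of eigenfunctions $\psi_l$. Let $\mathcal R$ be the set of injective trace class error covariance operators $r$. The rescaled coefficients follow (2.1) with $m=\infty$ and

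$$\Omega_{ll'}=(\varrho_l\varrho_{l'})^{-1/2}\langle r\psi_l,\psi_{l'}\rangle.$$

Denote their law by $P_{\tau,r}$. Let $\mathcal R_d$ contain those $r$ for which $\Omega$ is block diagonal with blocks of size $d$.

For $r\in\mathcal R_d$ and $\tau>0$, the laws $P_{0,r}$ and $P_{\tau,r}$ are singular if $\sum_j\operatorname{tr}(\Omega_j^{-2})=\infty$ and equivalent otherwise (Kakutani, 1948; Feldman, 1958; Hájek, 1958). The classical separating event depends on $r$. Call a test *perfect* if it rejects with probability zero under $P_{0,r}$ for all $r\in\mathcal R$, and with probability one under $P_{\tau,r}$ whenever $r\in\mathcal R_d$ and $P_{\tau,r}\perp P_{0,r}$.

**Theorem 4.** *If $N\ge d+4$, a perfect test exists. If $N\le d+3$ and $\sum_l\varrho_l^{2/3}<\infty$, none exists.*

The summability condition covers Gaussian kernels and Sobolev kernels of order above $3/4$. Taking $d$ large shows that some structure is indispensable for these kernels. No number of subjects yields a test that is perfect against all singular alternatives in $\mathcal R$.

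## 5. Local Efficiency

We now compare constants. Keep $A$ and $d$ fixed and let $J\to\infty$. Call a sequence $(\tau,\Omega)$ *local* if $\Omega$ is block diagonal and

$$\tau\|\Omega^{-1}\|_{\rm op}\to0,\qquad \tfrac12\tau^2\|B\|^2\operatorname{tr}(\Omega^{-2})\to\delta^2\in(0,\infty).\tag{5.1}$$

The Neyman–Pearson test of $P_{0,\bar\Omega}$ against $P_{\tau,\Omega}$ has limiting power $\Phi(\delta-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.

Consider sequences of tests with level $\alpha$ at all block diagonal nulls. Let $e(N,d)$ be the supremum of all $e\ge0$ for which one such sequence has lower limiting power at least $\Phi(\sqrt e\,\delta-z_\alpha)$ along every local sequence.

Let $\phi_\eta$ reject for large values of $T_\eta=\sum_j\langle B,W_\eta(Y_j)\rangle$. Its reference distribution is obtained by replacing each $Y_j$ by $O_jY_j$, with independent Haar matrices $O_j$. This test has level $\alpha$ at every block diagonal null.

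**Theorem 5.** *If $N\le d+3$, then $e(N,d)=0$. If $N\ge d+4$, the following hold.*

*(i) We have*

$$0.64\,\frac{(N-d-1)(N-d-3)}{(N-1)(N+2)}\le e(N,d)\le\frac{(N-d-1)(N-d-3)}{(N-1)(N+2)},$$

*and $\phi_2$ achieves the lower bound.*

*(ii) For $d=1$, the test $\phi_2=\phi_0$ is minimax, and*

$$e(N,1)=\frac{(N-2)(N-4)}{N(N+2)}.$$

*(iii) If $N\le2d$, the plug-in test $\phi_0$ has limiting power strictly below $\alpha$ along every local sequence whose blocks are multiples of the identity.*

For $d=1$, the efficiency is $3/35$ at $N=5$, $0.4$ at $N=10$ and about $0.92$ at $N=100$. For large blocks it has order $(1-d/N)^2$ when $N-d$ is also large.

## 6. Discussion

Consistent estimation of the covariance is not necessary for rate-optimal testing in the SVC mixed model. What matters is whether the inverse sample covariance of one block has a finite second moment, which happens exactly when $N\ge d+4$.

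The results rely on Gaussian errors, and the constants in Theorems 2 and 3 are not optimized. The least favorable covariances have irregularly ordered eigenvalues, so shape constraints on the spectrum could lower the threshold. For $d\ge2$, we have determined $e(N,d)$ only within the factor $0.64$.

## Supplementary Material

### S1. Preliminary results

**Proof of Theorem 1.** Under the null, $(OY,O\Xi)$ has the same law as $(Y,\Xi)$. This map fixes $\hat k$ and sends $G$ to $OGO^T$. Given the orbit of $(Y,\Xi)$, the quantity $\operatorname{pv}(G)$ is therefore the upper tail probability of $\langle B,G\rangle$ under its own conditional law. This proves the first claim. The second follows from $\sum_{k\in\mathbb Z}(1+|k|)^{-2}<5/2$. ∎

**Proof of Proposition 1.** Diagonalize $B$ and $\Omega$, with eigenvalues $b_i$ and $w_l$. Both laws become products, with variance ratios $v_{il}=1+\tau b_i/(w_l+\tau\bar a)$ in a fixed compact subset of $(0,\infty)$. The affinity is $\prod\{2\sqrt{v_{il}}/(1+v_{il})\}^{1/2}$. Its negative logarithm has order $\sum(v_{il}-1)^2\asymp\mathcal I$. ∎

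**Lemma 1.** *For every symmetric $G$ and every $\mu>0$, $\operatorname{pv}(G)\le C\|G/\mu-B\|$.*

*Proof.* Put $\varepsilon=\|G/\mu-B\|$. The event defining $\operatorname{pv}(G)$ is $\|OGO^T/\mu-B\|\le\varepsilon$, which implies $\|OBO^T-B\|\le2\varepsilon$.

Replace $O$ by $OR$, where $R$ is an independent uniform rotation in the plane of two eigenvectors of $B$ with distinct eigenvalues. Given $O$, the matrix $ORBR^TO^T$ is uniform on a circle of fixed positive radius. A ball of radius $2\varepsilon$ covers a fraction at most $C\varepsilon$ of that circle. ∎

We use Theorem 1(i) of Chen et al. (2015). It states that if a centered Gaussian vector $(X_1,\dots,X_J)$ has covariance at most $\kappa$ times its block diagonal part, then

$$E\prod_j f_j(X_j)\le\prod_j\{Ef_j(X_j)^\kappa\}^{1/\kappa}\quad\text{for all }f_j\ge0.$$

Take $f_j=e^{ug_j}$ with $g_j$ bounded and centered, and let $u\to0$. This gives $\operatorname{Var}(\sum g_j)\le\kappa\sum\operatorname{Var}(g_j)$, which extends to square integrable $g_j$ by approximation.

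Now let $G=\sum_jV_j$, with $V_j$ a function of $(Y_j,\Xi_j)$. Under Assumption 2, Lemma 1 and this variance bound yield

$$E\operatorname{pv}(G)^2\le C\mu^{-2}\Big\{\|EG-\mu B\|^2+\sum_jE\|V_j\|^2\Big\}\qquad(\mu>0).\tag{S.1}$$

**Lemma 2.** *Let $\nu\ge1$, let $X\sim P_{\tau,\Omega}$ be a single block, and let $\omega=1/\lambda$ be the smallest eigenvalue of $\Omega$. Then*

$$P\{\ell(X)\le x\}\le C\{x/(\omega+\tau)\}^{\nu/2}.\tag{S.2}$$

*Let $V=W(X)^\circ\mathbb 1\{\ell(X)\ge t\}$, with $t=0$ if $\nu\ge5$ and $t>0$ otherwise. Put*

$$v=\lambda^2\ \ (\nu\ge5),\qquad v=\lambda^2\log\{1/(\lambda t)\}\ \ (\nu=4),\qquad v=\lambda^{\nu/2}t^{\nu/2-2}\ \ (\nu\le3).$$

*There is a constant $\varepsilon_0>0$ such that, if $\lambda\max(\tau,t)\le\varepsilon_0$, then for some $\mu\ge c\tau\lambda^2$,*

$$E\|V\|^2\le Cv,\qquad\|EV-\mu B\|\le C\tau v^{1/2}\mu.$$

*Proof.* The covariance of $X$ lies between two constant multiples of $I\otimes(\Omega+\tau I)$. Its density is therefore at most a constant times the Gaussian density with the larger covariance. It suffices to prove (S.2) for a standard Wishart matrix $S_0$. There it holds because $1/\lambda_{\min}(S_0)\le\operatorname{tr}(S_0^{-1})$, and each diagonal entry of $S_0^{-1}$ has the law $1/\chi^2_\nu$.

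Since $\|W(X)\|\le C/\ell(X)$,

$$E\|V\|^2\le C\int_t^\infty x^{-3}\min\{1,(\lambda x)^{\nu/2}\}\,dx\le Cv.$$

The same bound holds for the expectation $E_0$ at $\tau=0$.

In standardized eigencoordinates $Z$, the likelihood ratio is

$$\frac{dP_{\tau,\Omega}}{dP_{0,\Omega}}=\prod_{i,l}(1+x_{il})^{-1/2}\exp\Big\{\frac{x_{il}Z_{il}^2}{2(1+x_{il})}\Big\},$$

where each $x_{il}$ is proportional to $\tau$ and $0\le x_{il}\le C\tau\lambda$. For small $\varepsilon_0$, its first-order Taylor remainder is at most $C(\tau\lambda)^2(1+\|Z\|^4)e^{\|Z\|^2/8}$. This has $L^2$ norm $O(\tau^2\lambda^2)$ under the null. By (3.1) and the Cauchy–Schwarz inequality,

$$\|EV-\mu B\|\le C\tau^2\lambda^2v^{1/2},\qquad\mu=\tau E_0\langle V,M\rangle/\Delta.$$

It remains to prove $E_0\langle V,M\rangle\ge c\lambda^2$. If $N>d$, this follows from (3.2), since $P_0\{\ell(X)\ge t\}\ge1/2$ by (S.2).

If $N=d$, then $\langle W^\circ,M\rangle=\operatorname{tr}(S^{-1})\operatorname{tr}(M)/N-\operatorname{tr}(\Omega^{-2})$. Take $\Omega$ diagonal with first entry $\omega$, and write $S=\Omega^{1/2}S_0\Omega^{1/2}$. Then

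$$E_0\langle V,M\rangle\ge\lambda^2\Big(N^{-1}E\big[(S_0^{-1})_{11}(S_0)_{11}\mathbb 1\{\lambda_{\min}(S_0)\ge\varepsilon_0\}\big]-d\Big).$$

The product $(S_0^{-1})_{11}(S_0)_{11}$ is distributed as $1+\chi^2_{N-1}/\chi^2_1$ with independent chi-squares, so its mean is infinite. By monotone convergence, the last display exceeds $\lambda^2$ for small $\varepsilon_0$. ∎

### S2. Proof of Theorem 3 and the upper bounds in Theorem 2

Let $\omega_j$ be the smallest eigenvalue of $\Omega_j$. Assumption 2 and monotonicity of eigenvalues give

$$\mathcal I\asymp\sum_j\{\tau/(\omega_j+\tau)\}^2.\tag{S.3}$$

The block $Y_j+\sqrt\rho\,\Xi_j$ has law $P_{\tau,\Omega_j+\rho I}$, so Lemma 2 applies to it with $\lambda=1/(\omega_j+\rho)$.

**The case $\nu\ge5$.** We may assume that $\mathcal I$ is large. If $\min_j\omega_j\ge\tau\mathcal I^{1/4}$, take $\rho=0$. Otherwise take $\rho=2^k\in[\tau\mathcal I^{1/4},2\tau\mathcal I^{1/4})$. In both cases, $\lambda_j=1/(\omega_j+\rho)$ satisfies

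$$\tau\lambda_j\le\mathcal I^{-1/4},\qquad\sum_j(\tau\lambda_j)^2\ge c\,\mathcal I^{1/2}.$$

Apply (S.1) with $\mu$ equal to the sum over blocks of the numbers given by Lemma 2. This yields

$$E\operatorname{pv}(G_{\rho,0})^2\le C\max_j(\tau\lambda_j)^2+\frac{C}{\sum_j(\tau\lambda_j)^2}\le C\mathcal I^{-1/2}.$$

Markov's inequality settles the first case.

In the second case we must locate $\hat k$. By (S.2) and (S.3), $\min_j\ell(Y_j)\ge\tau/\mathcal I$ with probability at least $1-C/\mathcal I$. The block with the smallest $\omega_j$ satisfies

$$E\ell(Y_j)\le N\omega_j+\tau\operatorname{tr}A\le C\tau\mathcal I^{1/4}.$$

Hence $\min_j\ell(Y_j)\le\tau\mathcal I$ with probability at least $1-C\mathcal I^{-3/4}$. On these two events $|k-\hat k|\le C\log\mathcal I$. The type II error is thus at most $C\mathcal I^{-3/4}+C\mathcal I^{-1/2}\log^4\mathcal I$. This proves Theorem 3, and with it $\mathcal I_m^*\le C$.

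For $1\le\nu\le4$, set $\tau=1$ and $b=2-\nu/2$. Let

$$\Pi=\log J\ \ (\nu=4),\qquad \Pi=J^{b/4}\ \ (\nu\le3).$$

For a large constant $\rho$, we construct $G$ and $\mu\ge c_\rho\mathcal I$ such that

$$E\operatorname{pv}(G)^2\le C\rho^{-1/2}+C_\rho(\Pi/\mu+\Pi^2/\mu^2).\tag{S.4}$$

Choosing first $\rho$ and then $\mathcal I/\Pi$ large makes this at most $\alpha^2\beta$. The valid test that rejects when $\operatorname{pv}(G)\le\alpha$ then has power at least $1-\beta$.

**The case $\nu=4$.** Take $G=G_{\rho,1}$. Lemma 2 gives $\mu\ge c\sum_j\lambda_j^2\ge c_\rho\mathcal I$ and $v_j=\lambda_j^2\log(1/\lambda_j)\le\lambda_j\le1/\rho$. Splitting the blocks at $\lambda_j=1/J$ gives $\sum_jv_j\le C\mu\log J+1$. Now (S.4) follows from (S.1).

**The case $1\le\nu\le3$.** Take

$$G=\sum_{k:\,1\le2^k\le\sqrt J}\theta_k\,G_{\rho2^k,\,2^k},\qquad\theta_0=1,\quad\theta_k=2^{kb}/\Pi\quad(k\ge1).$$

Put $u_j=\omega_j+1$. For block $j$ at scale $k$, Lemma 2 gives

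$$\mu_{jk}\ge c(\omega_j+\rho2^k)^{-2},\qquad v_{jk}\le\min\{\rho^{-1/2},\,u_j^{-\nu/2}2^{-kb}\}.$$

With $\mu=\sum_{j,k}\theta_k\mu_{jk}$, we obtain $\|EG-\mu B\|\le C\rho^{-1/4}\mu$. The terms with $k=0$ give $\mu\ge c_\rho\mathcal I$.

Since $\sum_k\theta_k2^{-kb/2}\le C$, Minkowski's inequality bounds the second moment of the contribution of block $j$ by $Cu_j^{-\nu/2}$. If $u_j\le\sqrt J$, the scale $k=\lfloor\log_2u_j\rfloor$ gives $\theta_k\mu_{jk}\ge c_\rho u_j^{-\nu/2}/\Pi$. The remaining blocks contribute at most $J^{1-\nu/4}=\Pi^2$ to $\sum_ju_j^{-\nu/2}$. Hence

$$\sum_ju_j^{-\nu/2}\le C_\rho\Pi\mu+\Pi^2,$$

and (S.4) follows from (S.1).

Finally, $\mathcal I_m^*\le m$ holds for every $\nu$, because $\mathcal I<m$. ∎

### S3. Proof of the lower bounds in Theorem 2

For $\nu\ge5$, apply Proposition 1 to a multiple of the identity for which $\mathcal I$ is a small constant.

The other cases use a prior that erases $d-1$ degrees of freedom. Let $Q_{\tau,w}$ be the law of $(F,y)$, where $F$ is a uniformly distributed $N\times\nu$ matrix with orthonormal columns and

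$$y\mid F\sim N(0,\;wI_\nu+\tau F^TAF).$$

For $\nu\le0$, let $Q_{\tau,w}$ be a fixed point mass.

For $g\in\mathbb R^{d-1}$, let $\Omega(w,g,L)$ be the covariance of $(L\xi,\ \sqrt L\,g^T\xi+\sqrt w\,\zeta)$, where $(\xi,\zeta)$ is standard Gaussian in $\mathbb R^{d-1}\times\mathbb R$. Its inverse is

$$\operatorname{diag}(L^{-2}I_{d-1},0)+w^{-1}aa^T,\qquad a=(-L^{-1/2}g^T,1)^T.\tag{S.5}$$

In particular, the smallest eigenvalue of $\Omega(w,g,L)$ is at most $w$.

**Lemma 3.** *Let $g\sim N(0,I_{d-1})$. There are Markov kernels $\mathcal K_L$, free of $(\tau,w)$, such that the total variation distance between $E_gP_{\tau,\Omega(w,g,L)}$ and $\mathcal K_LQ_{\tau,w}$ tends to zero as $L\to\infty$.*

*Proof.* The block is $(L\Gamma+H,\ \sqrt L\,\Gamma g+e)$. Here $\Gamma$ is a standard Gaussian $N\times(d-1)$ matrix, $H$ has independent $N(0,\tau A)$ columns, and $e\sim N(0,wI+\tau A)$. All three are independent.

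Rewrite the block as $(L\Gamma',\ \sqrt L\,\Gamma'g+e')$, with $\Gamma'=\Gamma+H/L$ and $e'=e-L^{-1/2}Hg$. Given $g$, the Gaussian pair $(\Gamma',e')$ converges in total variation to the nondegenerate pair $(\Gamma,e)$. We may therefore drop the primes.

With $\Gamma^+$ the Moore–Penrose inverse, the last column now equals

$$\sqrt L\,\Gamma(g+L^{-1/2}\Gamma^+e)+(I-\Gamma\Gamma^+)e.$$

Given $(\Gamma,e)$, the shift of $g$ tends to zero, so it too can be dropped at vanishing cost in total variation.

Let $F$ be a uniformly chosen orthonormal basis of the complement of the column space of $\Gamma$. The block has become $(L\Gamma,\ \sqrt L\,\Gamma g+Fy)$ with $y=F^Te$. It is generated from $(F,y)$ by drawing $g$, and drawing $\Gamma$ given $F$. If $\nu\le0$, the term $Fy$ is absent. ∎

Set $\tau=1$. Draw the blocks $\Omega(w_j,g_j,L)$ independently, using the same prior under both hypotheses. For each $J$, take $L$ large enough that the total approximation error in Lemma 3 is $o(1)$. By (S.5),

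$$\mathcal I\ge\sum_j(1+w_j)^{-2}.\tag{S.6}$$

If $\nu\le0$, take $w_j=1$. The two mixtures then merge while $\mathcal I\ge J/4$, which proves this case.

Let $1\le\nu\le4$. Given $F$, let $p_w$ and $q_w$ be the densities of $y$ at $\tau=0$ and $\tau=1$. For $w\ge\sigma_0:=4\|A\|_{\rm op}+1$, differentiation in $\tau\in[0,1]$ gives

$$|q_w(y)-p_w(y)|\le Cw^{-1-\nu/2}e^{-\|y\|^2/(3w)}.\tag{S.7}$$

Put $K=\lfloor\frac12\log_2J\rfloor$. Give $w=\sigma_k:=2^k\sigma_0$ the prior mass $\pi_k=c_k4^k/J$ for $0\le k\le K$, and put the remaining mass at $w=J\sigma_0$. The numbers $c_k\ge0$ are chosen below. Denote the mixed densities by $p$ and $q$, and let $D_k=\sum_{i=k}^Kc_i2^{ib}$.

Keeping only the components with $i\ge k$ shows that $p(y)\ge cJ^{-1}D_ke^{-\|y\|^2/(2\sigma_k)}$. Consequently,

$$\frac{\pi_k|q_{\sigma_k}-p_{\sigma_k}|}{\sqrt p}\le\frac{Cc_k2^{kb/2}}{\sqrt{JD_k}}\,f_k,\qquad f_k(y)=2^{-k\nu/4}e^{-\|y\|^2/(12\sigma_k)}.$$

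Since $\int f_kf_i\le C2^{-|k-i|\nu/4}$, the Gram matrix of the $f_k$ has bounded operator norm. By (S.7), the corresponding term for the atom at $J\sigma_0$ has squared $L^2$ norm $O(J^{-2})$. Uniformly in $F$, we obtain

$$J\int\frac{(q-p)^2}p\le C\sum_{k=0}^K\frac{c_k^22^{kb}}{D_k}+\frac CJ.\tag{S.8}$$

Fix a small $\varepsilon>0$.

- If $\nu\le3$, take $c_K=\varepsilon$, $c_0=\varepsilon2^{Kb/2}$, and all other $c_k=0$.
- If $\nu=4$, take $c_k=\varepsilon(K+1-k)/(K+1)$. Then $D_k\ge\varepsilon(K+1-k)^2/\{2(K+1)\}$.

In both cases $\sum_k\pi_k\le2\varepsilon$, the sum in (S.8) is at most $2\varepsilon$, and $\sum_kc_k\ge c\varepsilon\Pi$.

The chi-square divergence between the $J$-fold products is at most $e^{C\varepsilon+C/J}-1$. Every test with level $\alpha$ at block diagonal nulls therefore has average power at most $\alpha+C\sqrt\varepsilon+o(1)$.

The right side of (S.6) is a sum of independent variables in $[0,1]$, with mean at least $c\varepsilon\Pi\to\infty$. By Chebyshev's inequality, it exceeds half its mean with probability tending to one. Choosing $\varepsilon$ so that $\alpha+C\sqrt\varepsilon<1-\beta$ gives $\mathcal I_m^*\ge c\Pi$. ∎

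### S4. Proof of Theorem 4

Let $\nu\ge5$, and let $G^{(J)}_{\rho,0}$ be computed from the first $J$ blocks. Reject on the event

$$\mathcal E=\Big\{\lim_{\rho\to\infty}\ \limsup_{J\to\infty}\ \operatorname{pv}(G^{(J)}_{\rho,0})=0\Big\},$$

where $\rho$ runs through the integers. Under any null, Theorem 1 and two applications of Fatou's lemma give $P(\mathcal E)\le u$ for every $u>0$.

Under a singular alternative, the sums $\Lambda_J=\sum_{j\le J}(\omega_j+\rho)^{-2}$ diverge for each $\rho$. Take $\rho\ge\tau/\varepsilon_0$. By Lemma 2, the summands of $G^{(J)}_{\rho,0}$ have second moments at most $C(\omega_j+\rho)^{-2}$, and they are independent. Since $\sum_j(\omega_j+\rho)^{-2}\Lambda_j^{-2}<\infty$, Kolmogorov's strong law gives

$$G^{(J)}_{\rho,0}-EG^{(J)}_{\rho,0}=o(\Lambda_J)\quad\text{almost surely}.$$

Lemmas 1 and 2 now give $\limsup_J\operatorname{pv}(G^{(J)}_{\rho,0})\le C\tau/\rho$. Thus $P(\mathcal E)=1$.

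Let $\nu\le4$ and $\tau=1$. For each $i\ge1$, Section S3 supplies a prior on a finite run of blocks with three properties:

- its null and alternative mixtures are within $2^{-i-1}$ in total variation;
- $\mathcal I\ge1$ with prior probability at least $1/2$;
- $E\operatorname{tr}\Omega<\infty$.

Place these runs independently on disjoint sets of blocks. Put run $i$ so far out that $\varrho_lE\operatorname{tr}\Omega\le2^{-i}$ for each of its coordinates $l$. On all remaining coordinates, let $\Omega$ be diagonal with entries $\varrho_l^{-1/3}$.

Then $E\operatorname{tr}r\le1+\sum_l\varrho_l^{2/3}<\infty$, so $r\in\mathcal R_d$ almost surely. By the Borel–Cantelli lemma, $\sum_j\operatorname{tr}(\Omega_j^{-2})=\infty$ almost surely, so the alternative is singular.

Let $M_\tau$ be the mixed law of the runs, and $M'_\tau$ the law of the remaining coordinates. The total variation distance between $M_0$ and $M_1$ is at most $1/2$. The laws $M_0'$ and $M_1'$ are equivalent, because $\sum_l\varrho_l^{2/3}<\infty$.

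A perfect test would vanish almost everywhere under $M_0\otimes M_0'$, and hence under $M_0\otimes M_1'$. Its power under $M_1\otimes M_1'$ would be at most $1/2$, a contradiction. ∎

### S5. Proof of Theorem 5

**Power of $\phi_\eta$.** Let $\nu\ge5$ and $\eta\in\{0,2\}$, and work under $P_{0,\bar\Omega}$. Put $M_j=Y_j\bar\Omega_j^{-2}Y_j^T$ and $\lambda_j=\|\bar\Omega_j^{-1}\|_{\rm op}$. By (5.1), $\max_j\lambda_j^2/\sum_j\lambda_j^2\to0$, and

$$\log\frac{dP_{\tau,\Omega}}{dP_{0,\bar\Omega}}=\frac\tau2\sum_j\langle B,M_j\rangle-\frac{\delta^2}2+o_P(1).$$

The largest eigenvalue of $W_\eta(Y_j)$ is $1/\ell(Y_j)$, and its smallest is nonpositive. Hence $\|W_\eta(Y_j)^\circ\|\asymp1/\ell(Y_j)$. For a standard Wishart matrix $S_0$, the variable $1/\ell(Y_j)$ lies between $\lambda_j/\lambda_{\max}(S_0)$ and $\lambda_j/\lambda_{\min}(S_0)$.

By (S.2), the variables $\|W_\eta(Y_j)^\circ\|^2/\lambda_j^2$ are therefore uniformly integrable, with means bounded away from zero. The variables $\|M_j\|^2/\lambda_j^2$ are also uniformly integrable. Lindeberg's theorem gives joint asymptotic normality of $T_\eta/\operatorname{sd}(T_\eta)$ and the log likelihood ratio, along subsequences on which their correlation converges.

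The same uniform integrability shows that $\sum_j\|W_\eta(Y_j)^\circ\|^2$ is asymptotic in probability to its mean, and that its largest term is negligible. By (3.1) and the conditional Lindeberg theorem, the rotation critical value is $\{z_\alpha+o_P(1)\}\operatorname{sd}(T_\eta)$. Le Cam's third lemma then gives the power $\Phi(R_\eta\delta-z_\alpha)+o(1)$, where $R_\eta$ is the correlation of $T_\eta$ with $\sum_j\langle B,M_j\rangle$.

For one block, write $t_i=\operatorname{tr}(\bar\Omega_j^{-i})$. Then $\operatorname{Var}\langle B,M\rangle=2\|B\|^2t_2$, and

$$\|W_\eta^\circ\|^2=\operatorname{tr}(S^{-2})+\Big\{\frac{\eta^2}{\nu-1}-\frac{(\eta-1)^2}N\Big\}(\operatorname{tr}S^{-1})^2.$$

The inverse Wishart moments of von Rosen (1988) are

$$E\operatorname{tr}(S^{-2})=\frac{(\nu-2)t_2+t_1^2}{(\nu-1)(\nu-2)(\nu-4)},\qquad E(\operatorname{tr}S^{-1})^2=\frac{(\nu-3)t_1^2+2t_2}{(\nu-1)(\nu-2)(\nu-4)}.$$

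Regressing one column on the others shows that $E\{(S_0^{-1})_{ll}(S_0)_{l'l'}\}$ equals $N/(\nu-2)$ for $l\ne l'$, and $(N-2)/(\nu-2)$ for $l=l'$. Hence

$$E\{\operatorname{tr}(S^{-1})\operatorname{tr}M\}=(Nt_1^2-2t_2)/(\nu-2).$$

Let $\bar d=\sum t_1^2/\sum t_2\in[1,d]$, where the sums run over blocks. Combining these moments with (3.1) and (3.2) gives

$$R_\eta=\Big\{\frac{(\nu-1)(\nu-4)}{(\nu-2)\Delta}\Big\}^{1/2}\frac{\nu-2+(\eta-1)(\bar d-2/N)}{\big[\nu-2+\bar d+\{\frac{\eta^2}{\nu-1}-\frac{(\eta-1)^2}N\}\{(\nu-3)\bar d+2\}\big]^{1/2}}.$$

For $\eta=0$ and $\bar d=d$, the numerator is $N-2d-1+2/N$. It is negative when $N\le2d$, which proves (iii).

For $d=1$, the matrices $W_0^\circ$ and $W_2^\circ$ are positive multiples of each other, and substitution gives $R_2^2=(N-2)(N-4)/\{N(N+2)\}$.

For $\eta=2$ and general $d$, the square bracket is at most $\nu-2+5\bar d$. The numerator is positive, and its square is at least $(\nu-2+\bar d)^2(\nu-2)/(\nu-1)$. The inequality $25(x+y)^2\ge16x(x+5y)$ now yields

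$$R_2^2\ge0.64\,(\nu-2)(\nu-4)/\Delta.$$

This proves the lower bounds in (i) and (ii).

**Upper bounds.** Let $\pi$ be a prior with compact support in $(0,\infty)$. Draw $w_j\sim\pi$ independently and put $\tau=J^{-1/2}$. Use the blocks $\Omega(w_j,g_j,L)$ under the null and $\Omega(w_j-\tau\bar a,g_j,L)$ under the alternative, with $L\to\infty$ sufficiently fast. By (S.5), condition (5.1) holds in prior probability, with $\delta^2=\frac12\|B\|^2\int w^{-2}d\pi$.

Lemma 3 reduces the problem to testing $\theta=0$ against $\theta=J^{-1/2}$ from $J$ independent copies of $(F,y)$, where

$$y\mid F\sim\int N(0,wI_\nu+\theta F^TBF)\,\pi(dw).$$

This family is differentiable in quadratic mean at zero. Let $i_\pi$ be its Fisher information. By local asymptotic normality and the Neyman–Pearson lemma, the average power of any test of level $\alpha$ is at most $\Phi(\sqrt{i_\pi}-z_\alpha)+o(1)$. We can therefore select a deterministic local sequence obeying the same bound, so that

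$$e(N,d)\le\frac{2i_\pi}{\|B\|^2\int w^{-2}d\pi}.\tag{S.9}$$

Both the numerator and the denominator are homogeneous of degree one in $\pi$, so $\pi$ need not be normalized.

If $\nu\le0$, then $i_\pi=0$. If $1\le\nu\le4$, put mass $c_k4^k$ at $\sigma_k$, as in Section S3. The derivative of the component density at $\theta=0$ obeys the bound in (S.7), so the argument for (S.8) gives $i_\pi\le C\varepsilon$. The denominator in (S.9) has order $\sum_kc_k$, which diverges with $K$. Thus $e(N,d)=0$.

If $\nu\ge5$, take $\pi(dw)=w\,dw$ on $[1,R]$. Put $s=\|y\|^2$, $x=s/w$ and $u=Fy/\|y\|$. At $\theta=0$, the pair $(F,u)$ is rotation invariant and independent of $(s,x)$. The score for known $w$ is

$$\langle B,\;x^2uu^T-xFF^T\rangle/(2s),$$

and the mixture score is its conditional mean given $(F,u,s)$.

With $\varphi_k$ the $\chi^2_k$ density, the joint measure of $(s,x)$ is

$$\frac{s\,\varphi_{\nu-4}(x)\,ds\,dx}{(\nu-2)(\nu-4)}\quad\text{on }\{s/R\le x\le s\}.$$

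Let $X\sim\chi^2_{\nu-4}$ and $P_s=P(s/R\le X\le s)$. Let $m_1(s)$ and $m_2(s)$ be the first two moments of $X$ given this event. By (3.1),

$$i_\pi=\frac{\|B\|^2}{2\Delta(\nu-2)(\nu-4)}\int_0^\infty P_s\,\big\|\{m_2(s)uu^T-m_1(s)FF^T\}^\circ\big\|^2\,\frac{ds}s.$$

By Jensen's inequality, the integrand with respect to $ds/s$ is at most $CE[(X^2+X^4)\mathbb 1\{s/R\le X\le s\}]$. It is therefore bounded. The range $s\notin[1,R]$ contributes at most $CE\{(X^2+X^4)|\log X|\}=O(1)$.

On $[1,R]$, substitute $s=R^z$ and let $R\to\infty$. For $0<z<1$, we have $P_s\to1$, $m_1\to\nu-4$ and $m_2\to(\nu-2)(\nu-4)$. Moreover,

$$\big\|\{(\nu-2)uu^T-FF^T\}^\circ\big\|^2=\nu^2-5\nu+8-4/N,\qquad\int w^{-2}d\pi=\log R.$$

Bounded convergence in (S.9) gives

$$e(N,d)\le\frac{(\nu-4)(\nu^2-5\nu+8-4/N)}{(\nu-2)\Delta}\le\frac{(\nu-2)(\nu-4)}\Delta.$$

This proves (i). For $d=1$, the middle expression equals $(N-2)(N-4)/\{N(N+2)\}$, which proves (ii). ∎

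## References

Bartlett, M. S. (1936). The information available in small samples. *Proceedings of the Cambridge Philosophical Society 32*, 560–566.

Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics 280*, 643–689.

Chierichetti, F., A. Dasgupta, R. Kumar, and S. Lattanzi (2014). Learning entangled single-sample Gaussians. In *ACM–SIAM Symposium on Discrete Algorithms*.

Dutta, D., L. Scott, M. Boehnke, and S. Lee (2019). Multi-SKAT: General framework to test for rare-variant association with multiple phenotypes. *Genetic Epidemiology 43*, 4–23.

Feldman, J. (1958). Equivalence and perpendicularity of Gaussian processes. *Pacific Journal of Mathematics 8*, 699–708.

Hájek, J. (1958). On a property of normal distributions of any stochastic process. *Czechoslovak Mathematical Journal 8*, 610–618.

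Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics 49*, 214–224.

Langsrud, Ø. (2005). Rotation tests. *Statistics and Computing 15*, 53–60.

Li, T., Y. Yu, X. Wang, J. S. Marron, and H. Zhu (preprint). Semi-nonparametric varying coefficients models for imaging genetics. *Statistica Sinica*, doi:10.5705/ss.202024.0118.

Liang, Y. and H. Yuan (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. In *Conference on Learning Theory*. arXiv:2007.05557.

Lindsay, B. (1982). Conditional score functions: Some optimality results. *Biometrika 69*, 503–512.

Liu, D., X. Lin, and D. Ghosh (2007). Semiparametric regression of multidimensional genetic pathway data: Least-squares kernel machines and linear mixed models. *Biometrics 63*, 1079–1088.

Maity, A., P. F. Sullivan, and J.-Y. Tzeng (2012). Multivariate phenotype association analysis by marker-set kernel machine regression. *Genetic Epidemiology 36*, 686–695.

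Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics 15*, 97–109.

Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Zhou, J. and Z. Zhang (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.
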